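# SHARP WEAK NORM ESTIMATES AND RATES OF RELAXATION FOR CONTROL PROBLEMS DRIVEN BY MONOTONE EVOLUTION EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the weak norm of a control determines the state of a monotone, coercive evolution equation with $p$-growth, $p\ge2$, on an evolution triple. If the control operator is Lipschitz in the state and sufficiently Hölder in time, then the state is Hölder continuous in this norm on bounded sets of controls. The exponent is $1/4$ in general, $p'/4$ for uniformly monotone operators with a Lipschitz bound of $p$-Laplace type, and $1/2$ for autonomous gradient flows with finite initial energy. Each exponent is attained, the last one by the $p$-Laplacian with $p>2$. If the control constraint consists of feedback modes, and the modes and the cost are as regular as the control operator, then $N$ switches give the relaxed value up to $O(N^{-1/4})$. No faster rate holds in general, even for an autonomous equation with one two-valued control. No compact embedding is needed.

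## 1. Introduction

This paper concerns the following optimal control problem on an evolution triple $(X,H,X^*)$:

$$
\begin{cases}
\int_0^b L(t,x(t),u(t))\,dt\to\inf=m,\\
x'(t)+A(t,x(t))=G(t,x(t))u(t)\ \text{ for a.a. }t\in T=[0,b],\\
x(0)=x_0,\quad u(t)\in U(t,x(t))\ \text{ for a.a. }t\in T.
\end{cases}\tag{1.1}
$$

The operator $A(t,\cdot)$ is monotone, and no convexity is required of $U$ or $L$. Gasiński-Papageorgiou [2] constructed a relaxation of (1.1) with the same value. They approximate a relaxed control by original ones in the weak norm

$$\|u\|_w=\sup_{t\in T}\Big\|\int_0^tu(s)\,ds\Big\|,$$

and they use compactness of the embedding $X\subseteq H$ to show that the states converge. This gives no error estimate, and so two questions arise.

(a) What is the modulus of continuity of the state with respect to $\|\cdot\|_w$?

(b) How close to the relaxed value can one come with $N$ switches?

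Under the hypotheses of Section 2, we answer (a) by the estimate $\|x[u]-x[v]\|_{C(T;H)}\le C\|u-v\|_w^\theta$, where $x[u]$ is the state generated by $u$. The best exponents are as follows.

| Operator | Controls bounded in | $\theta$ | Attained by |
|---|---|---|---|
| monotone, coercive, with $p$-growth | $L^1$ | $1/4$ | an autonomous operator on $W_0^{1,p}(\Omega)$ |
| also uniformly monotone, with a Lipschitz bound | $L^1$ | $p'/4$ | a constant coefficient system on the circle |
| autonomous gradient, $x_0\in X$ | $L^2$ | $1/2$ | the $p$-Laplacian, $p>2$ |

For (b), when $U$ consists of regular feedback modes, we obtain the error $O(N^{-\theta})$. The control space may be infinite dimensional. In the first row, this rate cannot be improved by any prescribed factor tending to zero.

For ordinary differential equations with smooth data, the error is linear in the weak norm, see Sager-Bock-Diehl [11]. We refer to Hante-Sager [3] for semilinear equations under differentiability assumptions, and to Manns-Kirches [9] for convergence without these assumptions. For monotone operators, estimates with exponent $1/2$ are classical for the Skorokhod problem and the play operator, see Răşcanu [10] and Krejčí-Laurençot [6]. They rest on bounds for a total variation, and the upper estimate in the third row is essentially that argument. In the first two rows no bound for the variation in $H$ is available.

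The technique closest to our upper estimates is the use of integrated time increments in the averaging of monotone stochastic equations, see Liu-Röckner-Sun-Xie [7] and Hong-Li-Liu [4]. We use instead a bound for the $2$-variation, with a summation by parts in the manner of Young [13]. The switching rule is the extremal shift of Krasovskii-Subbotin [5]; for its use with parabolic equations see Maksimov [8]. To our knowledge, the weak norm estimates in the first two rows, the corresponding rates of relaxation, and the lower bounds are new.

## 2. Background material - hypotheses

Let $X$ be a separable reflexive Banach space, embedded continuously and densely into a Hilbert space $H$. The embedding need not be compact. The norms of $X,H,X^*$ are $\|\cdot\|,|\cdot|,\|\cdot\|_*$. We write $(\cdot,\cdot)$ for the inner product, $\langle\cdot,\cdot\rangle$ for duality brackets and $\|\cdot\|_C$ for the norm of $C(T;H)$. The control space $Y$ is a separable reflexive Banach space. We fix $2\le p<\infty$, put $p'=p/(p-1)$ and set

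$$W_p(0,b)=\{z\in L^p(T;X):z'\in L^{p'}(T;X^*)\}.$$

Every $z\in W_p(0,b)$ belongs to $C(T;H)$ and satisfies $\frac d{dt}|z|^2=2\langle z',z\rangle$ (see Showalter [12, Chapter III]).

For a partition $0=t_0<\dots<t_n=b$ and a continuous function $z$, we write $I_j=[t_{j-1},t_j]$ and $\operatorname{osc}_jz=\operatorname{diam}z(I_j)$. For $z\in W_p(0,b)$ the diameter is taken in $H$.

**Lemma 2.1.** *If $z\in W_p(0,b)$ and $z'=a+f$ with $a\in L^{p'}(T;X^*)$, $f\in L^2(T;H)$, then for every partition*

$$\sum_j(\operatorname{osc}_jz)^2\le32(S+F^2),\qquad \sum_j\operatorname{osc}_jz\le4\sqrt{nS}+4F,$$

*where $S=\|a\|_{L^{p'}(T;X^*)}\|z\|_{L^p(T;X)}$ and $F=\|f\|_{L^1(T;H)}$.*

*Proof.* Let $S_j,F_j$ be the same quantities on $I_j$. Choose $\tau\in I_j$ with $z(\tau)\in X$ and $|I_j|\,\|z(\tau)\|^p\le\int_{I_j}\|z\|^p\,dt$. Then $\|z-z(\tau)\|_{L^p(I_j;X)}\le2\|z\|_{L^p(I_j;X)}$. Let $\rho=\max_{I_j}|z-z(\tau)|$. The identity

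$$|z(t)-z(\tau)|^2=2\int_\tau^t\langle a+f,z-z(\tau)\rangle\,ds$$

gives $\rho^2\le4S_j+2\rho F_j$, so

$$\operatorname{osc}_jz\le2\rho\le4\sqrt{S_j}+4F_j.$$

Both claims follow, since $\sum F_j=F$ and, by Hölder's inequality, $\sum S_j\le S$. $\square$

**Lemma 2.2.** *If $u\in L^1(T;Y)$, $\zeta\in C(T;Y^*)$ and $\zeta(0)=0$, then for every partition and all $t\in T$*

$$\Big|\int_0^t\langle\zeta,u\rangle\,ds\Big|\le\Big(2\|u\|_w+\max_j\int_{I_j}\|u\|_Y\,ds\Big)\sum_j\operatorname{osc}_j\zeta.$$

*Proof.* Let $\bar\zeta=\sum_{j=1}^{n-1}(\zeta(t_j)-\zeta(t_{j-1}))\mathbf 1_{[t_j,b]}$. The integral of $u$ over any interval has norm at most $2\|u\|_w$. So $\bar\zeta$ contributes at most $2\|u\|_w\sum_j\operatorname{osc}_j\zeta$. For the remainder, use $\|\zeta-\bar\zeta\|_{Y^*}\le\operatorname{osc}_j\zeta$ on $[t_{j-1},t_j)$. $\square$

The basic conditions on the operator are the standard ones, used also in [2].

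**H(A):** $A:T\times X\to X^*$ satisfies:

- (i) $A(\cdot,x)$ is measurable for all $x\in X$;
- (ii) $A(t,\cdot)$ is hemicontinuous and monotone for a.a. $t$;
- (iii) $\|A(t,x)\|_*\le a_1(t)+c_1\|x\|^{p-1}$ for a.a. $t$ and all $x$, with $a_1\in L^{p'}(T)$, $c_1>0$;
- (iv) $\langle A(t,x),x\rangle\ge c_0\|x\|^p$ for a.a. $t$ and all $x$, with $c_0>0$.

We treat three cases together. Each fixes two exponents $\theta$ and $q$.

**H$_\theta$:** H(A) holds, $x_0\in H$, and one of the following applies.

**(I)** Nothing more is assumed, $\theta=1/4$ and $q=1$.

**(II)** $\theta=p'/4$, $q=1$, and there are $c_2,c_3>0$ such that for a.a. $t$ and all $x,y\in X$

$$\langle A(t,x)-A(t,y),x-y\rangle\ge c_2\|x-y\|^p,$$

$$\|A(t,x)-A(t,y)\|_*\le c_3(1+\|x\|+\|y\|)^{p-2}\|x-y\|.$$

**(III)** $\theta=1/2$, $q=2$, $x_0\in X$, and $A(t,x)=\Phi'(x)$ is the Gâteaux derivative of a convex function $\Phi:X\to\mathbb R$.

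In the next hypotheses, the inequalities containing $k_\eta$ are required for every $\eta>0$, with some constant $k_\eta$, whenever $|x|,|y|,\|u\|_Y,\|v\|_Y\le\eta$.

**H(G):** $G:T\times H\to\mathcal L(Y;H)$ satisfies $\|G(t,x)\|_{\mathcal L}\le c_4(1+|x|)$ and

$$\|G(t,x)-G(s,y)\|_{\mathcal L}\le k_\eta(|t-s|^\theta+|x-y|).$$

**H(U):** $U(t,x)=\{\gamma_\lambda(t,x):\lambda\in\Lambda\}$, where $\Lambda$ is any nonempty set. The modes $\gamma_\lambda:T\times H\to Y$ are uniformly bounded and, for all $\lambda$,

$$\|\gamma_\lambda(t,x)-\gamma_\lambda(s,y)\|_Y\le k_\eta(|t-s|^\theta+|x-y|).$$

**H(L):** $L:T\times H\times Y\to\mathbb R$ satisfies

$$|L(t,x,u)-L(s,y,v)|\le k_\eta(|t-s|^\theta+|x-y|+\|u-v\|_Y).$$

**Remark 2.3.** Every fixed nonempty bounded set $U\subseteq Y$ satisfies H(U). In [2] the constraint need not be given by modes, and the data are only measurable in $t$. We need the modes in order to count switches. Some regularity in $t$ is necessary for a rate. Indeed, for the scalar equation $x'+x=G(t)\cos nt$, $x(0)=0$, the value $x(2\pi)$ is a multiple of a Fourier coefficient of $e^tG(t)$. For merely continuous $G$, it need not decay like any power of $n$.

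If H(A) holds and $f\in L^2(T;H)$, then the equation

$$x'+A(t,x)=f\tag{2.1}$$

has a unique solution in $W_p(0,b)$ for each initial value in $H$ (see [12, Proposition III.4.1]). If $y$ is a solution with right hand side $g$, then monotonicity and coercivity give

$$|x(t)-y(t)|\le|x(0)-y(0)|+\int_0^t|f-g|\,ds,\tag{2.2}$$

$$|x(t)|\le|x(0)|+\int_0^t|f|\,ds,\qquad c_0\int_0^b\|x\|^p\,dt\le\tfrac12|x(0)|^2+\|f\|_{L^1(T;H)}\|x\|_C.\tag{2.3}$$

By the contraction principle and Gronwall's inequality, the state equation in (1.1) then has a unique solution $x[u]$ with initial value $x_0$ for every $u\in L^2(T;Y)$. The same holds for a feedback $u=\gamma_\lambda(t,x)$, on any subinterval and from any initial value.

We recall the relaxed problem of [2]. Let $\hat L(t,x,u)$ equal $L(t,x,u)$ if $u\in U(t,x)$ and $+\infty$ otherwise, and let $\hat L^{**}$ be its second conjugate in $u$. Under H(U) and H(L) the first conjugate is jointly continuous, so $\hat L^{**}$ is lower semicontinuous. Let $P_c$ be the set of state-control pairs with $u(t)\in\overline{\operatorname{conv}}\,U(t,x(t))$ a.e., and set

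$$m_r=\inf_{(x,u)\in P_c}\int_0^b\hat L^{**}(t,x,u)\,dt.$$

The set $\Gamma(t,x)=\overline{\operatorname{conv}}\{(u,L(t,x,u)):u\in U(t,x)\}$ is weakly compact. Hence it projects onto $\overline{\operatorname{conv}}\,U(t,x)$, and $\Gamma(t,x)+\{0\}\times\mathbb R_+$ is closed and equals the epigraph of $\hat L^{**}(t,x,\cdot)$. Thus, as in [2],

$$(v,\hat L^{**}(t,x,v))\in\Gamma(t,x)\quad\text{for all }v\in\overline{\operatorname{conv}}\,U(t,x).\tag{2.4}$$

Finally, $P_N$ denotes the set of admissible pairs of (1.1) for which $T$ splits into at most $N$ intervals, on each of which $u=\gamma_\lambda(t,x)$ for a single $\lambda$. Let $m_N$ be the infimum of the cost over $P_N$. Clearly $m_r\le m\le m_N$.

## 3. Rate of relaxation

In this section $C$ denotes constants which depend only on the data and on the stated bounds. For two trajectories $x,y$ we set

$$D(t)=\int_0^t\langle A(s,x)-A(s,y),x-y\rangle\,ds\ge0.$$

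**Proposition 3.1.** *If hypothesis H$_\theta$ holds and $x,y$ solve (2.1) with initial value $x_0$ and with right hand sides $f,g\in L^2(T;H)$ of norm at most $R$ in $L^q(T;H)$, then for every partition into $n$ intervals and every $\varepsilon>0$*

$$\sum_j(\operatorname{osc}_jy)^2\le C,\qquad\frac1n\sum_j\operatorname{osc}_j(x-y)\le\varepsilon D(b)+C_\varepsilon n^{-2\theta}.$$

*Proof.* By (2.3) and H(A)(iii), $x,y$ are bounded in $L^p(T;X)$, and $A(\cdot,x),A(\cdot,y)$ are bounded in $L^{p'}(T;X^*)$. So Lemma 2.1 gives the first inequality in all cases, and the second in case (I).

In case (II), Hölder's inequality gives

$$\|A(\cdot,x)-A(\cdot,y)\|_{L^{p'}(T;X^*)}\le C\|x-y\|_{L^p(T;X)}\le CD(b)^{1/p}.$$

By Lemma 2.1, Young's inequality and $p'\le2$, we obtain

$$\frac1n\sum_j\operatorname{osc}_j(x-y)\le Cn^{-1/2}D(b)^{1/p}+\frac Cn\le\varepsilon D(b)+C_\varepsilon n^{-p'/2}.$$

In case (III), normalize $\Phi(0)=0$. Then $\Phi(x)\ge c_0\|x\|^p/p$. So the extension of $\Phi$ by $+\infty$ is convex and lower semicontinuous on $H$, with minimum $0$, and $\partial\Phi(x)\subseteq\{\Phi'(x)\}$. By Brézis [1, Theorem 3.6], the problem $x'+\partial\Phi(x)\ni f$, $x(0)=x_0$, has a solution with $\Phi(x(\cdot))$ bounded and

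$$\|x'\|_{L^2(T;H)}\le\|f\|_{L^2(T;H)}+\sqrt{\Phi(x_0)}.$$

By uniqueness it is the solution of (2.1). The same applies to $y$, so $\sum_j\operatorname{osc}_j(x-y)\le C$. $\square$

**Theorem 3.2.** *If hypotheses H$_\theta$ and H(G) hold, then for every $R>0$ there is $C>0$ such that*

$$\|x[u]-x[v]\|_C\le C\|u-v\|_w^\theta$$

*for all $u,v\in L^2(T;Y)$ of norm at most $R$ in $L^q(T;Y)$.*

*Proof.* Let $x=x[u]$, $y=x[v]$, $z=x-y$ and $\delta=\|u-v\|_w$. By (2.3) and Gronwall's inequality, $\|x\|_C,\|y\|_C\le\eta$ with $\eta=\eta(R)$. So Proposition 3.1 applies, and we may assume $0<\delta\le1$.

Take $n=\lceil1/\delta\rceil$, so that $1/n\le\delta\le2/n$. Choose the partition for which the $n$ integrals $\int_{I_j}(1+\|u-v\|_Y)\,ds$ are equal. Then

$$|I_j|+\int_{I_j}\|u-v\|_Y\,ds\le\frac Cn.$$

With $\zeta(s)=G(s,y(s))^*z(s)$ we have

$$\tfrac12|z(t)|^2+D(t)\le k_\eta\int_0^t\|u\|_Y|z|^2\,ds+\int_0^t\langle\zeta,u-v\rangle\,ds.\tag{3.1}$$

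Hypothesis H(G) gives

$$\operatorname{osc}_j\zeta\le C\operatorname{osc}_jz+C\|z\|_C(n^{-\theta}+\operatorname{osc}_jy).$$

By Lemma 2.2, the last integral in (3.1) is at most $\frac Cn\sum_j\operatorname{osc}_j\zeta$. By the first inequality of Proposition 3.1, $\frac1n\sum_j\operatorname{osc}_jy\le Cn^{-1/2}\le Cn^{-\theta}$. Using the second one and applying Gronwall's inequality to (3.1), we get

$$\|z\|_C^2+D(b)\le C\big(\varepsilon D(b)+C_\varepsilon n^{-2\theta}+n^{-\theta}\|z\|_C\big),$$

with $C$ independent of $\varepsilon$. The choice $\varepsilon=1/C$ yields $\|z\|_C\le Cn^{-\theta}\le C\delta^\theta$. $\square$

For question (b), we choose the modes by feedback.

**Theorem 3.3.** *If hypotheses H$_\theta$, H(G), H(U) and H(L) hold, then there is $C>0$ with the following property. For every $(\hat x,\hat u)\in P_c$ and every $N\ge1$ there is $(x,u)\in P_N$ such that*

$$\|x-\hat x\|_C+\|L(\cdot,x,u)-\hat L^{**}(\cdot,\hat x,\hat u)\|_w\le CN^{-\theta}.$$

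*In particular, $m=m_r$ and $0\le m_N-m_r\le CN^{-\theta}$.*

*Proof.* All relaxed states satisfy $\|x\|_C\le\eta$ for one $\eta$. In the Hilbert space $H\times\mathbb R$ define

$$F_\lambda(t,x)=\big(G(t,x)\gamma_\lambda(t,x),\,L(t,x,\gamma_\lambda(t,x))\big),$$

$$\hat F(t)=\big(G(t,\hat x(t))\hat u(t),\,\hat L^{**}(t,\hat x(t),\hat u(t))\big).$$

There is $K$ such that, for all $\lambda$ and all $|x|,|y|\le\eta$,

$$|F_\lambda(t,x)|\le K,\qquad|F_\lambda(t,x)-F_\lambda(s,y)|\le K(|t-s|^\theta+|x-y|).$$

By (2.4),

$$\hat F(t)\in\overline{\operatorname{conv}}\{F_\lambda(t,\hat x(t)):\lambda\in\Lambda\}\quad\text{for a.a. }t.\tag{3.2}$$

Let $h=b/N$ and $t_j=jh$. We construct $(x,u)$ on $I_1,I_2,\dots$ in turn, together with

$$Z(t)=\Big(x(t)-\hat x(t),\ \int_0^t\big(L(s,x,u)-\hat L^{**}(s,\hat x,\hat u)\big)\,ds\Big).$$

Once $Z(t_{j-1})$ is known, we choose $\lambda_j$ which minimizes

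$$\lambda\mapsto\big(Z(t_{j-1}),F_\lambda(t_{j-1},\hat x(t_{j-1}))\big)$$

up to an error $h$, and we use the mode $\gamma_{\lambda_j}$ on $I_j$.

By (3.2), for a.a. $t\in I_j$ we have

$$
\begin{aligned}
&\big(Z(t),F_{\lambda_j}(t,x(t))-\hat F(t)\big)\\
&\quad\le K|Z(t)|^2+\sup_\lambda\big(Z(t),F_{\lambda_j}(t,\hat x(t))-F_\lambda(t,\hat x(t))\big)\\
&\quad\le K|Z(t)|^2+2K|Z(t)|(h^\theta+\operatorname{osc}_j\hat x)+2K|Z(t)-Z(t_{j-1})|+h.
\end{aligned}
$$

The first expression is the derivative of $\frac12|Z|^2+D$, where $D$ is formed with $x$ and $\hat x$. Also $|Z(t)-Z(t_{j-1})|\le\operatorname{osc}_j(x-\hat x)+2Kh$. Integrating and using $2\theta\le1$, we obtain

$$\tfrac12|Z(t)|^2+D(t)\le C\int_0^t|Z|^2ds+CN^{-2\theta}+\frac CN\sum_j\big((\operatorname{osc}_j\hat x)^2+\operatorname{osc}_j(x-\hat x)\big).$$

Proposition 3.1 and Gronwall's inequality give

$$\max_T|Z|^2+D(b)\le C\varepsilon D(b)+C_\varepsilon N^{-2\theta}.$$

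With $\varepsilon=1/C$ we get $\max_T|Z|\le CN^{-\theta}$. The constant does not depend on $(\hat x,\hat u)$, so the assertions about the values follow. $\square$

## 4. Sharpness of the exponents

From now on $b=1$. For given $A$ and $x_0$, and with $Y=H$, $G=\mathrm{id}$, we define

$$\mu(\delta)=\sup\big\{\|x[f]-x[g]\|_C:\ \|f\|_{L^\infty(T;H)},\|g\|_{L^\infty(T;H)}\le1,\ \|f-g\|_w\le\delta\big\}.$$

This function is nondecreasing, and $\mu(\delta)\le C\delta^\theta$ by Theorem 3.2. In each of the cases (I), (II), (III) we give an operator for which the reverse inequality holds for all $\delta\in(0,1]$.

We identify $\mathbb C$ with $\mathbb R^2$ and denote real scalar products by a dot. The first two examples use the function

$$\varphi(z,\xi)=\tfrac12(|z|-\xi)_+^2+\tfrac12(-|z|-\xi)_+^2,\qquad(z,\xi)\in\mathbb C\times\mathbb R.$$

It is the squared distance to the convex cone $\{|z|\le\xi\}$. So it is convex, and its gradient $(\partial_1\varphi,\partial_2\varphi)$ is $2$-Lipschitz and positively homogeneous of degree one. Also $\partial_2\varphi\le0$.

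The next lemma contains the mechanism behind the exponent $1/4$. A resonant input of weak norm of order $r^4$ presses a rotating point against the wall of a narrow cone. The wall then pushes the point a distance of order $r$ along the axis.

**Lemma 4.1.** *If $0<r\le1/2$, $\omega=r^{-4}$, $a\ge0$ and $u:T\to\mathbb C$ is measurable with $|u|\le1$, then the solution of*

$$z'=i\omega z-r^{-1}\partial_1\varphi(z/r,\xi)+au,\qquad\xi'=-\partial_2\varphi(z/r,\xi),\qquad z(0)=0,\ \xi(0)=0\tag{4.1}$$

*has the following properties:*

*(a) $|z|\le2ar^2$, $0\le\xi'\le ar$ and $|z'-i\omega z|\le2a$;*

*(b) $\xi(t)\ge ar\big(\big|\int_0^te^{-i\omega s}u(s)\,ds\big|-2r^2\big)$;*

*(c) if $u$ is a step function with at most $N$ steps, then $\xi(t)\le2ar\sqrt{2Nr^4+r^2}$.*

*Proof.* By homogeneity we may take $a=1$. Since $\xi'\ge0$, we have $\xi\ge0$. With $\rho=(|z|/r-\xi)_+$ the system becomes

$$z'=i\omega z-\frac\rho r\frac z{|z|}+u,\qquad\xi'=\rho,$$

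where the middle term is zero if $z=0$. The function $\rho$ is Lipschitz, $\rho(0)=0$, and $\rho'\le r^{-1}(1-\rho/r)$ a.e. on $\{\rho>0\}$. Hence $\rho\le r$, so $\xi\le r$ and $|z|\le r(\rho+\xi)\le2r^2$. This proves (a).

Integrating the equation for $e^{-i\omega t}z$, we get $\big|\int_0^te^{-i\omega s}u\,ds\big|\le|z(t)|+\xi(t)/r$. This gives (b).

For (c), note that $\frac12(|z|^2+\xi^2)'=u\cdot z-\rho^2$. Each step contributes at most $4r^2$ to $\big|\int_0^t\bar uz'\,ds\big|$. So (a) yields

$$\tfrac12\xi(t)^2\le\Big|\int_0^t\bar uz\,ds\Big|\le\frac1\omega\Big(\Big|\int_0^t\bar uz'\,ds\Big|+2\Big)\le r^4(4Nr^2+2).\qquad\square$$

Let $\Omega\subseteq\mathbb R^d$ be a nonempty bounded open set, with variable $s$. Let $H=L^2(\Omega)$ and $X=W_0^{1,p}(\Omega)$, with $\|x\|=\|\nabla x\|_{L^p}$. We put $r_k=2^{-k}$ and $\omega_k=r_k^{-4}$.

**Lemma 4.2.** *There are $\kappa>0$ and functions $e_0,e_k^1,e_k^2,e_k^3\in X$, $k\ge1$, orthonormal in $H$, such that*

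$$\|e_0\|\le\kappa,\qquad\|e_k^1\|,\|e_k^2\|\le\kappa r_k^{-2},\qquad\|e_k^3\|\le\kappa r_k^{-1},$$

*and the coordinates $z_k(x)=(x,e_k^1)+i(x,e_k^2)$ satisfy*

$$\sum_k\omega_k|z_k(x)|^2\le\kappa^2\|x\|^2\quad\text{for all }x\in X.\tag{4.2}$$

*Proof.* A translation and a dilation change only the constants, so we assume $Q=(0,\pi)^d\subseteq\Omega$. Let $e_0$ be the function $\prod_l\sin s_l$ on $Q$, normalized in $H$ and extended by zero. Set

$$e_k^1=\sqrt2e_0\cos(4^ks_1),\quad e_k^2=\sqrt2e_0\sin(4^ks_1),\quad e_k^3=\sqrt2e_0\cos(6\cdot2^ks_1).$$

The frequencies $4^k$ and $6\cdot2^k$, $k\ge1$, are distinct multiples of $4$, and $\int e_0^2e^{ins_1}ds=0$ for $n\in4\mathbb Z\setminus\{0\}$. This gives orthonormality. The norm bounds are clear. Since $e_0$ vanishes on $\partial Q$,

$$4^kz_k(x)=i\sqrt2\int_Q\partial_{s_1}(xe_0)\,e^{i4^ks_1}\,ds.$$

Now (4.2) follows from the inequalities of Bessel and Poincaré, because $p\ge2$. $\square$

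We write $\alpha(x)=(x,e_0)$, $\xi_k(x)=(x,e_k^3)$ and $E_kz=(\operatorname{Re}z)e_k^1+(\operatorname{Im}z)e_k^2$. Define

$$\Psi(x)=\sum_k\varphi\big(z_k(x)/r_k,\xi_k(x)\big)+\frac1p|\alpha(x)|^p+\frac1p\big(\|x\|-18\kappa\,\alpha(x)\big)_+^p,$$

$$\langle A(x),y\rangle=\langle\Psi'(x),y\rangle-\sum_k\omega_k\,(iz_k(x))\cdot z_k(y).\tag{4.3}$$

**Proposition 4.3.** *If $p\ge2$, $A$ is given by (4.3) and $x_0=e_0$, then H(A) holds and*

$$\mu(\delta)\ge\tfrac15\delta^{1/4}\quad\text{for all }\delta\in(0,1].$$

*Moreover, let $f=\sum_ka_kE_ku_k$, where $a_k\ge0$, $\sum a_k\le1$ and $u_k:T\to\mathbb C$ are measurable with $|u_k|\le1$. Then $x[f]:T\to H$ is $\frac12$-Hölder, and $(z_k(x[f]),\xi_k(x[f]))$ solves (4.1) with data $r_k,a_k,u_k$.*

*Proof.* By (4.2), the linear map $x\mapsto(z_k(x)/r_k,\xi_k(x))_k$ is bounded from $X$ into $\ell^2(\mathbb C\times\mathbb R)$. The series in $\Psi$ is the squared distance from the image of $x$ to a closed convex cone. The norm of $X$ is $C^1$ away from the origin. Hence $\Psi$ is convex and $C^1$, with $\|\Psi'(x)\|_*\le C(\|x\|+\|x\|^{p-1})$.

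The series in (4.3) is a bounded skew-symmetric form, again by (4.2). So $A$ satisfies H(A)(i)-(iii). Since $\|x\|\le(\|x\|-18\kappa\alpha(x))_+ +18\kappa|\alpha(x)|$, we also have

$$\langle A(x),x\rangle\ge\Psi(x)\ge c_0\|x\|^p\quad\text{for some }c_0>0.$$

Let $f$ be as in the statement, and let $(z_k,\xi_k)$ solve (4.1) with data $r_k,a_k,u_k$. Let $\alpha'=-\alpha^{p-1}$, $\alpha(0)=1$, so that $e^{-1}\le\alpha\le1$ on $T$. Put

$$x(t)=\alpha(t)e_0+\sum_k\big(E_kz_k(t)+\xi_k(t)e_k^3\big).$$

By Lemma 4.1(a), the $k$-th term has norm at most $5\kappa a_k$ in $X$. By (4.2), $\|E_kz\|_*\le\kappa r_k^2|z|$, so the derivative of that term has norm at most $Ca_k$ in $X^*$. Thus $x\in L^\infty(T;X)$ and $x'\in L^\infty(T;X^*)$. Since $|y|^2\le\|y\|\,\|y\|_*$ for $y\in X$, the function $x$ is $\frac12$-Hölder in $H$.

We have $\|x(t)\|\le6\kappa<18\kappa\alpha(t)$, so the last term of $\Psi$ vanishes near $x(t)$. Then (4.1) and (4.3) give $\langle x'+A(x),y\rangle=(f,y)$ for all $y\in X$. Hence $x=x[f]$.

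Finally, given $\delta\in(0,1]$, let $k\ge1$ be the least integer with $2r_k^4\le\delta$. Then $32r_k^4>\delta$. Take $f(t)=E_ke^{i\omega_kt}$, so that $\|f\|_w\le2r_k^4\le\delta$. Since $\xi_k(x[0])=0$, Lemma 4.1(b) at $t=1$ gives

$$\mu(\delta)\ge r_k(1-2r_k^2)\ge\tfrac12r_k\ge\tfrac15\delta^{1/4}.\qquad\square$$

For case (II), let $\mathbb T=\mathbb R/2\pi\mathbb Z$ carry the normalized measure. Take $X=W^{1,p}(\mathbb T;\mathbb C\times\mathbb R)$ and $H=L^2(\mathbb T;\mathbb C\times\mathbb R)$. Let $W(w,\xi)=\varphi(|w|^{p/2},\xi)$ for $w\in\mathbb C$. For $x=(z,\xi)$ and $\tilde x=(\tilde z,\tilde\xi)$ define

$$\langle A(x),\tilde x\rangle=\int_{\mathbb T}\Big(|x_s|^{p-2}x_s\cdot\tilde x_s+|x|^{p-2}x\cdot\tilde x+(iz_s)\cdot\tilde z_s+\nabla W(z_s,\xi)\cdot(\tilde z_s,\tilde\xi)\Big)ds.\tag{4.4}$$

**Proposition 4.4.** *If $p\ge2$, $A$ is given by (4.4) and $x_0=0$, then case (II) of H$_\theta$ holds, and there is $c>0$ such that $\mu(\delta)\ge c\,\delta^{p'/4}$ for all $\delta\in(0,1]$.*

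*Proof.* On $\mathbb R_+\times\mathbb R$ the convex function $\varphi$ satisfies $0\le\partial_1\varphi(\rho,\xi)\le2\rho$. Hence $W$ is convex and $C^1$, with $\partial_1W(0,\xi)=0$ and $\nabla W(0,0)=0$. For $w\ne0$, the same bound and the Lipschitz continuity of $\nabla\varphi$ give $|D^2W(w,\xi)|\le C(1+|w|)^{p-2}$ almost everywhere. With Hölder's inequality this yields the Lipschitz bound in (II).

The first two terms of (4.4) are uniformly monotone of order $p$, the third is skew-symmetric and the fourth is monotone. As $A(0)=0$, all conditions of case (II) hold.

For $n\in\mathbb N$ define $r$ by $r^{p-1}=1/((p+4)n)$. Set $\tau=ns-n^2t$ and $y=(\frac rne^{i\tau},0)$. We have $\nabla W(w,0)=(\frac p2|w|^{p-2}w,-|w|^{p/2})$. The time derivative of $y$ cancels the skew-symmetric term, and so

$$f:=y'+A(y)=(\beta e^{i\tau},-r^{p/2}),\qquad\beta=\Big(1+\frac p2\Big)nr^{p-1}+\Big(\frac rn\Big)^{p-1}\le\frac12.$$

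Let $g=(0,-r^{p/2})$. Since $r^{p/2}\le6^{-1/2}$, we have $|f(t)|,|g|\le1$. Also $\|f-g\|_w\le n^{-2}$. By (2.2),

$$\|x[f]\|_C\le\|y\|_C+|y(0)|=2r/n=2(p+4)r^p.$$

On the other hand, $x[g]=(0,\xi(t))$ is constant in $s$, and

$$\xi'+|\xi|^{p-2}\xi+\partial_2\varphi(0,\xi)=-r^{p/2},\qquad\xi(0)=0.$$

By (2.3) we have $|\xi|\le1$, so integration over $T$ gives $r^{p/2}\le4\max_T|\xi|$. Therefore

$$\mu(n^{-2})\ge\tfrac14r^{p/2}-2(p+4)r^p\ge cn^{-p'/2}$$

for all large $n$. Since $\mu$ is nondecreasing, the claim follows. $\square$

**Proposition 4.5.** *If $p>2$, $X=W_0^{1,p}(\Omega)$, $H=L^2(\Omega)$, $A(x)=-\operatorname{div}(|\nabla x|^{p-2}\nabla x)$ and $x_0=0$, then case (III) of H$_\theta$ holds, and there is $c>0$ such that $\mu(\delta)\ge c\,\delta^{1/2}$ for all $\delta\in(0,1]$.*

*Proof.* Case (III) holds with $\Phi(x)=\|x\|^p/p$. Let $\sigma(w)=|w|^{p-2}w$, which is a $C^1$ map on $\mathbb R^d$. Choose $\chi,\psi\in C_c^\infty((0,1)^d)$ with $\chi\ge0$ and $\int\chi^{p-1}\partial_{s_1}\psi\,ds=1$.

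Choose also a smooth $1$-periodic function $v$ with

$$\nu=\int_0^1|v'|^{p-2}v'\,d\tau>0.$$

This is possible because $p>2$. Indeed, take for $v'$ a mollification of the periodic function equal to $2$ on $(0,1/3)$ and to $-1$ on $(1/3,1)$.

For small $\delta$ let $\gamma=\delta^{1/p}$ and $\ell=\delta^{1/2-1/p}$. Then $\gamma^{p-1}=\delta/\gamma=\delta^{1/2}\ell$. Let $\chi_\ell$ and $\psi_\ell$ consist of translates of $\chi(\cdot/\ell)$ and $\psi(\cdot/\ell)$, one in each cube of the grid $\ell\mathbb Z^d$ contained in $\Omega$. For small $\delta$ these cubes have total measure at least $|\Omega|/2$. Set

$$y(t,s)=\delta\chi_\ell(s)v(\tau),\qquad\tau=(\gamma s_1+t)/\delta.$$

Then $\nabla y=\gamma w(s,\tau)$, where, with $\mathbf e_1$ the first coordinate vector,

$$w(s,\tau)=\chi_\ell(s)v'(\tau)\mathbf e_1+\delta^{1/2}v(\tau)\,\ell\nabla\chi_\ell(s).$$

Treating $s$ and $\tau$ as independent variables in the derivatives on the right, we find

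$$f:=y'+A(y)=\chi_\ell v'-\partial_\tau\big(\sigma(w)\cdot\mathbf e_1\big)-\delta^{1/2}\ell\operatorname{div}_s\sigma(w).$$

The functions $w$, $\partial_\tau w$ and $\ell\nabla_sw$ are bounded by $C\|v\|_{C^2}$. So, after multiplying $v$ by a small positive constant independent of $\delta$, we have $|f(t)|\le1$.

The function $f$ is $\delta$-periodic in $t$, with mean

$$g=-\delta^{1/2}\ell\operatorname{div}\int_0^1\sigma(w(\cdot,\tau))\,d\tau.$$

Hence $|g|\le\min\{1,C\delta^{1/2}\}$ and $\|f-g\|_w\le2\delta$. By (2.2), $\|x[f]\|_C\le C\delta$.

It remains to bound $x=x[g]$ from below. Uniformly in $s$ we have $\int_0^1\sigma(w)\,d\tau=\nu\chi_\ell^{p-1}\mathbf e_1+O(\delta^{1/2})$. So for small $\delta$

$$(g,\psi_\ell)\ge\tfrac14\nu|\Omega|\,\delta^{1/2}.\tag{4.5}$$

Write $\|x\|_C=M\delta^{1/2}$. By (2.3), $\int_0^1\|x\|^p\,dt\le CM\delta$. Testing the equation with $\psi_\ell$, we obtain

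$$
\begin{aligned}
(g,\psi_\ell)&=(x(1),\psi_\ell)+\int_0^1\langle A(x),\psi_\ell\rangle\,dt\\
&\le CM\delta^{1/2}+C\ell^{-1}(M\delta)^{1/p'}=C(M+M^{1/p'})\delta^{1/2}.
\end{aligned}
$$

By (4.5), $M$ is bounded below by a positive constant independent of $\delta$. Thus $\mu(2\delta)\ge c\delta^{1/2}-C\delta$ for small $\delta$, and the claim follows. $\square$

**Remark 4.6.** The restriction $p>2$ is necessary. For the heat equation, split Duhamel's integral at $(t-\delta)_+$, integrate the first part by parts and use $\|\Delta e^{t\Delta}\|_{\mathcal L}\le1/t$. This gives $\mu(\delta)\le\delta(3+\log(1/\delta))$.

Finally, we show that a single two-valued control already forces the exponent $1/4$ in both theorems of Section 3.

**Theorem 4.7.** *Let $p\ge2$, $X=W_0^{1,p}(\Omega)$ and $H=L^2(\Omega)$. Let $A$ be given by (4.3), and let $x_0=e_0$, $Y=\mathbb R$, $U=\{-1,1\}$. If $\varepsilon_N>0$ and $\varepsilon_N\to0$, then there are $g\in H$ and a $\frac12$-Hölder function $\hat x:T\to H$ such that the data*

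$$G(t,x)u=ug,\qquad L(t,x,u)=|x-\hat x(t)|$$

*satisfy the hypotheses of Theorem 3.3 in case (I), and*

$$m_N-m_r\ge\varepsilon_NN^{-1/4}\quad\text{for infinitely many }N.$$

*Moreover, there are step functions $u_j:T\to\{-1,1\}$ with $\|u_j\|_w\to0$ such that*

$$\|u_j\|_w^{-\beta}\,\|x[u_j]-x[0]\|_C\to\infty\quad\text{for every }\beta>1/4.$$

*Proof.* Choose integers $k_1<k_2<\cdots$ with $k_j\ge j^2+5$, so large that $N_j=2^{4k_j-2j-10}$ satisfies $\varepsilon_{N_j}\le2^{-3j-7}$. Define

$$g=\sum_{j\ge1}2^{-j}e_{k_j}^1,\qquad\hat u(t)=\sum_{j\ge1}2^{-j}\cos(\omega_{k_j}t),\qquad\hat x=x[\hat u].$$

By Proposition 4.3, $\hat x$ is $\frac12$-Hölder, so the hypotheses hold. For $|u|\le1$ we have $\hat L^{**}(t,x,u)=|x-\hat x(t)|$. Since $(\hat x,\hat u)\in P_c$, it follows that $m_r=0$.

Fix $j$ and write $a=2^{-j}$, $r=r_{k_j}$, $\omega=\omega_{k_j}$, $N=N_j$. Then

$$Nr^4=2^{-10}a^2,\qquad r^2\le2^{-10}a^2.\tag{4.6}$$

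By Proposition 4.3, for every control with $|u|\le1$ the function $\xi_{k_j}(x[u])$ is the component $\xi$ of the solution of (4.1).

If $\omega'\ne\omega$ is a power of $16$, then

$$\Big|\int_0^te^{-i\omega s}\cos(\omega's)\,ds\Big|\le\frac1{|\omega-\omega'|}+\frac1{\omega+\omega'}\le\frac3\omega.$$

For $\omega'=\omega$ the integral differs from $t/2$ by at most $1/(2\omega)$. Hence $\big|\int_0^te^{-i\omega s}\hat u\,ds\big|\ge at/2-3r^4$. Lemma 4.1(b) and (4.6) give

$$\int_0^1\xi_{k_j}(\hat x(t))\,dt\ge ar\Big(\frac a4-3r^2\Big)\ge\frac3{16}a^2r.$$

For any $(x,u)\in P_N$, Lemma 4.1(c) and (4.6) give $\xi_{k_j}(x(t))\le\frac18a^2r$ on $T$. Therefore

$$\int_0^1|x-\hat x|\,dt\ge\int_0^1\xi_{k_j}(\hat x-x)\,dt\ge\frac1{16}a^2r.$$

By (4.6), $r\ge\frac18aN^{-1/4}$. So

$$m_{N_j}\ge2^{-3j-7}N_j^{-1/4}\ge\varepsilon_{N_j}N_j^{-1/4}.$$

For the last assertion take $u_j(t)=\operatorname{sign}\cos(\omega t)$, with $\operatorname{sign}0=1$. Then $\|u_j\|_w\le2r^4=2^{1-4k_j}$, and

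$$\operatorname{Re}\int_0^1e^{-i\omega t}u_j\,dt\ge\int_0^1\cos^2(\omega t)\,dt\ge\frac12-\frac{r^4}4.$$

Lemma 4.1(b) gives $\|x[u_j]-x[0]\|_C\ge ar/4=2^{-j-k_j-2}$. Since $k_j/j\to\infty$, the conclusion follows. $\square$

**Remark 4.8.** Propositions 4.3, 4.4 and 4.5 show that all three exponents of Theorem 3.2 are exact. The operator (4.3) is nonlocal, but (4.4) is a differential operator and $p'/4\to1/4$ as $p\to\infty$. So even for uniformly monotone differential systems, no exponent above $1/4$ is valid for all $p$. For Theorem 3.3 we have proved optimality of the rate in case (I) only.
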